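# The capacity of constraint-based grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality Theory (OT) and Harmonic Grammar (HG) both have VC dimension $k-1$ on binary tableaux with $k$ constraints. This is the largest number of tableaux on which they can generate *every* choice of winners. We ask whether the two models still agree when they need only generate *most* choices, and we show that they do not. HG can generate half of the choices on $2k-1$ tableaux. For large $k$, the corresponding number for OT is at least $1.79k$ and at most $(2-\delta)k$, where $\delta>0$ is a small absolute constant. On any $n\ge 2k$ tableaux, the number of OT languages is exponentially smaller than the bound given by the VC dimension, which HG attains. For random tableaux drawn from distributions that treat all constraints alike, we find the best possible thresholds exactly: $\pi^2/6$ tableaux per constraint for OT, and $2$ for HG.

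*Key words:* capacity, growth function, VC entropy, Optimality Theory, Harmonic Grammar

## 1. Introduction

Optimality Theory (Prince and Smolensky, 1993/2004) resolves conflicts among constraints by ranking them, and Harmonic Grammar (Legendre et al., 1990) resolves them by weighting. Weighting allows several weak constraints to overcome a strong one. The Vapnik-Chervonenkis dimension does not register this extra power: Riggle (2009) showed that it is $k-1$ for OT, and Bane et al. (2010) found the same value for HG. The latter authors suggested that a difference might instead appear in average-case quantities such as the VC entropy.

The VC dimension is an all-or-nothing measure, since one missing pattern of winners keeps a set of tableaux from being shattered. Yet a model that generates almost every pattern is hardly more restrictive than one that generates them all. Cover (1965) showed that linear classifiers go on generating most patterns until the sample is about twice their VC dimension, and he called this sample size their *capacity*. We ask whether rankings enjoy the same factor of two.

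Previous work has compared OT and HG through generalization bounds and simulations (Enguehard et al., 2018), and has studied the complexity of learning lexicographic orders (Schmitt and Martignon, 2006). The general bounds known to us on the number of OT patterns are $k!$ and the bound of Sauer (1972), which together leave room for a capacity of $2k-1$. More is known when each tableau sets one constraint against one other, for then OT patterns are the acyclic orientations of a graph. Cubic graphs of large girth, which have $n=3k/2$ edges, have $2^{n-o(n)}$ acyclic orientations (Borbényi et al., 2021; Bencs and Csikvári, 2022). We show that general tableaux take OT well beyond $3k/2$, but that no choice of tableaux takes it to $2k$.

Section 2 describes tableaux and a procedure for ranking constraints. Section 3 defines capacity and records its value for HG. Section 4 bounds the capacity of OT from both sides, and Section 5 treats random tableaux. Section 6 discusses the results.

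## 2. Background

We number the constraints $1,\dots,k$. A *binary tableau* $r$ has two candidates, and we represent it by a nonzero vector $\vec x_r\in\mathbb Z^k$: the violations of the second candidate minus those of the first. Constraint $c$ is *active* in $r$ if $x_{rc}\ne0$.

A *pattern* on $n$ tableaux is a choice of winners $\sigma\in\{1,-1\}^n$, with $1$ denoting the first candidate. It divides the active constraints of each tableau into those that prefer the winner and those that prefer the loser:

$$W_r=\{c:\sigma_rx_{rc}>0\},\qquad L_r=\{c:\sigma_rx_{rc}<0\}.$$

HG generates $\sigma$ if some positive weighting $\vec w$ has $\sigma_r(\vec w\cdot\vec x_r)>0$ for all $r$. OT generates $\sigma$ if, under some ranking, the highest active constraint of each $r$ lies in $W_r$.

We use a version of Recursive Constraint Demotion (Tesar and Smolensky, 2000) that places one constraint at each step, starting from the top of the ranking. A tableau is *open* if none of its active constraints has been placed, and *closed* otherwise. An open tableau $r$ *blocks* the constraints in $L_r$. The *run* of $\sigma$ repeatedly places the smallest unplaced constraint that is not blocked, and halts if there is none.

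A tableau closed by an unblocked constraint receives its intended winner. This has the following consequence.

**Completion.** *Suppose that some constraints have been placed, each unblocked under $\sigma$ at its turn. If $\sigma$ agrees on the open tableaux with a pattern generated by some ranking, then appending the other constraints in the order of that ranking generates $\sigma$.*

In particular, OT generates $\sigma$ exactly when its run places all $k$ constraints.

## 3. Growth functions and capacity

**Definition 1.** The *growth function* $\Pi_{\rm OT}(n,k)$ is the largest number of patterns that OT generates on any $n$ binary tableaux with $k$ constraints. The *capacity* $\operatorname{cap}_{\rm OT}(k)$ is the largest $n$ with $\Pi_{\rm OT}(n,k)\ge2^{n-1}$. The definitions for HG are the same.

Deleting a tableau at most halves the number of patterns, so $\Pi(n,k)/2^n$ is nonincreasing in $n$. For HG the following count is classical (cf. Cover, 1965).

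**Theorem 3.1.** $\Pi_{\rm HG}(n,k)=\sum_{i=0}^{k-1}\binom ni$, *and hence* $\operatorname{cap}_{\rm HG}(k)=2k-1$.

*Proof.* By Sauer's lemma, the sum bounds the number of patterns for any class of VC dimension $k-1$. The sum is also the number of regions formed by $n$ hyperplanes in general position in the $(k-1)$-dimensional space $\sum_c w_c=1$. Take a rational such arrangement, and shrink and translate it until every region contains a positive weighting. Writing its equations homogeneously and clearing denominators gives the tableaux. □

For example, with three constraints and three tableaux HG can generate seven patterns, while OT has only six rankings. Counting rankings is of no help for large $k$ and $n\le2k$, however, because $k!$ far exceeds $2^n$.

## 4. The capacity of Optimality Theory

Let $\operatorname{Li}_2$ be the dilogarithm, given by $\sum_{j\ge1}t^j/j^2$ for $|t|\le1$, and put

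$$\alpha_0=\tfrac32+\tfrac{\pi^2}{6}+3\operatorname{Li}_2(-\tfrac12)=1.7996\ldots,\qquad \delta=10^{-26}.$$

**Theorem 4.1.** *For all sufficiently large $k$,*

$$(\alpha_0-o(1))\,k\ \le\ \operatorname{cap}_{\rm OT}(k)\ \le\ (2-\delta)\,k .$$

*Moreover, there is an absolute constant $\kappa>0$ such that, for all sufficiently large $k$ and all $n\ge2k$,*

$$\Pi_{\rm OT}(n,k)\le e^{-\kappa k}\,\Pi_{\rm HG}(n,k).\tag{1}$$

### 4.1. The lower bound

A *random tableau of type $(a,b)$* is one in which $W_r$ and $L_r$ are uniformly random disjoint sets of sizes $a$ and $b$. We follow the run on such tableaux with a device from the study of epidemics and bootstrap percolation (Scalia-Tomba, 1985; Janson et al., 2012).

**Lemma 4.2.** *Consider the run on independent random tableaux of given types, together with any fixed tableaux with fixed winners. The random tableaux can be given closing times $T_r$ such that, if the run makes $j$ placements, the ones then open are exactly those with $T_r>j$. All the $L_r$ and $T_r$ are independent, and*

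$$\Pr(T_r>j)=\binom{k-b-j}{a}\Big/\binom{k-b}{a}.\tag{2}$$

*Here $T_r=\infty$ if $a=0$. Otherwise the numerator is zero when $k-b-j<a$.*

*Proof.* Reveal all the $L_r$ at the outset, and reveal whether a constraint belongs to $W_r$ only when it is placed. This information determines each next step. While $r$ is open, the constraints placed lie outside $L_r$. So if $r$ is open after $j$ placements, the next placement closes it with probability $a/(k-b-j)$, independently of the other tableaux and of everything revealed. These independent trials can be drawn in advance, which gives (2). □

Let $V_j$ be the set of constraints that lie in no $L_r$ with $T_r>j$. It contains the first $j$ constraints placed. Suppose that there are $(\beta_{ab}+o(1))k$ tableaux of each of finitely many types, and write $q=1-j/k$. Then (2) equals $q^a+o(1)$. Hence, for any set $S$ of bounded size and uniformly in $j$,

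$$\Pr(S\subseteq V_j)=e^{-|S|f(q)}+o(1),\qquad f(q)=\sum_{a,b}\beta_{ab}\,b\,q^a.\tag{3}$$

The same holds if the types are drawn independently with these expected counts.

We also use McDiarmid's (1989) inequality. If a function of $m$ independent variables changes by at most $K$ when one variable changes, then it deviates from its mean by $t$ or more with probability at most $2e^{-2t^2/(mK^2)}$.

Our construction combines a cubic graph with random tableaux of many sizes. Matching the sizes to a power series is an idea from Luby's (2002) erasure codes; see also Darling and Norris (2005). As in Shokrollahi's (2006) codes, a small auxiliary structure handles what is left at the end. It is supplied by the next lemma, which is proved in the appendix.

**Lemma 4.3.** *For every $\varepsilon>0$ there is a $\gamma>0$ such that, for large $n$, one can add at most $\varepsilon n$ spare constraints to $n$ tableaux with the following property. Any choice of winners on any set of at most $\gamma n$ of the tableaux is generated by a ranking of the spare constraints alone.*

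*Proof of lower bound.* Take the constraints to be the vertices of a cubic graph, and give each edge $\{u,v\}$ the tableau $\vec e_u-\vec e_v$. A pattern directs each edge from the constraint preferring the winner to the one preferring the loser. The *ancestors* of $v$ are the vertices, including $v$, from which a directed path leads to $v$.

In the infinite cubic tree with random directions, let $p_s$ be the probability that a given vertex has exactly $s$ ancestors, and let $y(t)=\sum_sp_st^s$. If $z\in[\frac12,1]$ is the generating function for the number of ancestors reached through one edge, then $z=\frac12+\frac12tz^2$ and $y=tz^3$. Thus

$$t=(2z-1)/z^2,\qquad y=z(2z-1),$$

and $y$ is an increasing bijection of $[0,1]$. Define $g$ on $[0,1)$ by $y(e^{-g(q)})=1-q$. Solving and differentiating gives

$$g(q)=-\ln(1-q)+3\ln\frac{1+\sqrt{9-8q}}4,\qquad g'(q)=\frac{(1-8q/9)^{-1/2}-1}{2(1-q)}.$$

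It follows that $g(q)=\sum_{a\ge2}g_aq^a$ with every $g_a>0$. An integration, given in the appendix, shows that

$$\sum_{a\ge2}\frac{g_a}{a}=\int_0^1g(q)\,\frac{dq}q=\alpha_0-\frac32.\tag{4}$$

Fix a large $M$ and a small $\varepsilon$. Take $\gamma<1$ from Lemma 4.3, and put $\eta=\gamma/2$ and $f(q)=\sum_{a=2}^Mg_aq^a$. Then $y(e^{-f(q)})>1-q$ on $(0,1]$. The polynomials $y_h(t)=\sum_{s\le h}p_st^s$ converge uniformly to $y$, so for some $h$,

$$y_h(e^{-f(q)})>1-q\qquad\text{for all }q\in[\eta,1].\tag{5}$$

Let $H$ be a cubic graph of girth greater than $2h+2$; cubic graphs of arbitrarily large girth exist (Erdős and Sachs, 1963). Let our graph consist of disjoint copies of $H$, with $k$ vertices in all. For each $2\le a\le M$, add $\lfloor kg_a/a\rfloor$ independent random vectors having $a$ entries $1$, $a$ entries $-1$, and all other entries $0$. Choose all winners uniformly at random. The added tableaux have type $(a,a)$, so (3) holds with our $f$.

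Let $Y_j$ count the vertices whose ancestors all lie in $V_j$ and span no directed cycle. If such a vertex is unplaced after $j$ placements, it has an unplaced ancestor whose other ancestors are all placed. That ancestor is unblocked. So if the run halts after $j$ placements, then $Y_j\le j$.

The edge directions are independent of $V_j$, so (3) and the choice of girth give

$$\mathbb E\,Y_j\ge \big(y_h(e^{-f(q)})-o(1)\big)k.$$

Changing one edge direction or one pair $(L_r,T_r)$ changes $Y_j$ by at most $2M|H|$. By (5), McDiarmid's inequality and a union bound, with probability $1-o(1)$ we have $Y_j>j$ for all $j\le(1-\eta)k$.

The run therefore makes $\lfloor(1-\eta)k\rfloor$ placements. At that point at most $\frac32\eta k+O(1)$ edges are open. By (2) and (4), with probability $1-o(1)$ at most $0.4\eta k$ added tableaux are open. Thus at most $\gamma n$ of our $n$ tableaux remain open. We rank the spare constraints next, in an order that gives these tableaux their winners, and all other constraints last.

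By averaging, some fixed set of tableaux has a fraction $1-o(1)$ of its patterns generated. It has $n=(\frac32+\sum_{a=2}^Mg_a/a+o(1))k$ tableaux and at most $k+\varepsilon n$ constraints. By (4), the ratio approaches $\alpha_0$ as $M\to\infty$ and $\varepsilon\to0$. Intermediate numbers of constraints are obtained by adding inactive ones. □

### 4.2. The upper bound

Fix any $n$ tableaux, and let $F$ be their set of OT patterns. Write $\sigma^r$ for $\sigma$ with the winner of $r$ reversed, and let $E$ be the number of pairs $\{\sigma,\sigma^r\}\subseteq F$. Haussler et al. (1994) showed that $E/|F|$ is at most the VC dimension, for every concept class. We improve this by a constant factor for OT when $n\le2k$.

A run *passes over* $c$ at a given step if $c$ is unplaced and the run places a larger constraint. The nonempty set of tableaux blocking $c$ at such a step is a *blocking set* of $c$. Tableaux never reopen, so within a run the blocking sets of $c$ are nested.

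**Comparison.** *Let $\sigma,\rho\in F$ be distinct, and consider the first step at which their runs differ. The tableaux on which $\sigma$ and $\rho$ disagree are all open at this step. The smaller of the two constraints placed is passed over by the other run, with a blocking set consisting only of such tableaux.*

Indeed, the common part of the runs determines the winner of every tableau that it closes, and a tableau with the same winner in both patterns blocks the same constraints in both.

**Definition 2.** A pair $(\sigma,c)\in\Omega=F\times\{1,\dots,k\}$ is *good* if, in the run of $\sigma$, some singleton $\{r\}$ is a blocking set of $c$ and of no other constraint. We then call $r$ its *sole blocker*. Let $D$ be the set of pairs that are not good, and let $\mu$ be the uniform probability measure on $\Omega$.

By Comparison, whenever $\sigma,\sigma^r\in F$, the singleton $\{r\}$ is a blocking set in one of their runs. In any run, a constraint has at most one singleton blocking set, and constraint $k$ has none. A singleton that does not belong to a good pair is shared by at least two constraints. Hence

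$$E\le(k-1)|F|\qquad\text{and}\qquad E\le\big(1-\tfrac12\mu(D)\big)k|F|.\tag{6}$$

We show in three steps that $\mu(D)$ is bounded away from zero.

**Lemma 4.4.** *Let $(\sigma,c)$ be good with sole blocker $r$, and let $i$ be the first step at which $c$ is passed over with blocking set $\{r\}$. Then $\sigma^r\in F$. Its run agrees with that of $\sigma$ before step $i$ and places $c$ at step $i$. The blocking sets of $c$ under $\sigma^r$ are the sets $B\setminus\{r\}$, where $B\ne\{r\}$ is a blocking set of $c$ under $\sigma$.*

*Proof.* The constraints placed before step $i$ are inactive in $r$, so they remain unblocked. Each constraint passed over before step $i$ is blocked by a tableau other than $r$, by goodness and the choice of $i$. The same holds at step $i$ for the unplaced constraints smaller than $c$. So the new run reaches step $i$ unchanged and places $c$. This closes $r$, and Completion gives $\sigma^r\in F$. The last assertion holds because $r$ is open through step $i$ and no longer blocks $c$. □

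For a good pair with sole blocker $r$, define $\varphi(\sigma,c)=(\sigma^r,c)$. For $X\subseteq\Omega$, let $X^+=X\cup\varphi^{-1}(X)$. Thus $X^{++}$ consists of the pairs that reach $X$ in at most two applications of $\varphi$.

**Lemma 4.5.** *For every $X\subseteq\Omega$ we have $\mu(X^+)\le3\sqrt{\mu(X)}$. Consequently $\mu(X)\ge3^{-6}\mu(X^{++})^4$.*

*Proof.* Suppose that $(\sigma,c)$ has distinct preimages $(\sigma^r,c)$ and $(\sigma^s,c)$. We claim that $\{r,s\}$ is a blocking set in the run of some member of $F$ among $\sigma,\sigma^r,\sigma^s,\sigma^{rs}$. Assume otherwise.

First compare $\sigma^r$ with $\sigma^s$. By symmetry, suppose that at their first difference $\sigma^r$ places the smaller constraint $u$. Then $u\ne c$, because $r$ is still open and blocks $c$ under $\sigma^r$. Under $\sigma^s$, the blocking set of $u$ at this step is $\{r\}$ or $\{s\}$, and the goodness of $(\sigma^s,c)$ excludes $\{s\}$. So $s$ blocks $u$ under neither choice of winner, which means that $u$ is inactive in $s$. The run of $\sigma^r$ up to and including $u$ therefore closes $r$ and leaves $s$ open. Its placements are also unblocked under $\sigma^{rs}$, which agrees with $\sigma^s$ on the tableaux left open. By Completion, $\sigma^{rs}\in F$.

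Now compare $\sigma$ with $\sigma^{rs}$. Let $\sigma$ place $c$ at step $i$. By Lemma 4.4, this is the step that closes both $r$ and $s$, so the runs first differ at a step $j\le i$. Let $v$ be the smaller constraint placed at step $j$.

If $\sigma$ places $v$, then $v$ is active in $r$ or $s$, so $j=i$ and $v=c$. Its blocking set under $\sigma^{rs}$ is then $\{r,s\}$, contrary to assumption. Otherwise $\sigma$ passes over $v$ with a singleton blocking set, say $\{r\}$. By Lemma 4.4, the run of $\sigma^r$ agrees with that of $\sigma$ before step $j$ and places a constraint at least as large at step $j$. So it too passes over $v$, although nothing blocks $v$ there. This contradiction proves the claim.

Now count. A pair in $\Omega$ has at most one blocking set $\{r,s\}$ of size two, and so determines at most one square of four patterns. At most two corners of that square can play the role of $\sigma$, because the run of $\sigma$ lexicographically precedes those of both its neighbors. Finally, $\sigma$ and $r$ determine $c$, by goodness. Writing $N(\omega)=|\varphi^{-1}(\omega)|$, we obtain

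$$\sum_\omega\binom{N(\omega)}2\le2|\Omega|.$$

Also $\sum_\omega N(\omega)\le|\Omega|$, so $\sum_\omega N(\omega)^2\le5|\Omega|$. The Cauchy-Schwarz inequality gives $\mu(X^+)\le\mu(X)+\sqrt{5\mu(X)}$. This proves the lemma when $\mu(X)\le1/9$, and the other case is trivial. □

**Lemma 4.6.** *If $n\le2k$, then $\mu(D)\ge2\delta$.*

*Proof.* Call a good pair $(\sigma,u)$ with sole blocker $r$ *crowded* if some $v>u$ has a blocking set $B$ such that $r\in B$, $|B|\le5$, and $u$ is inactive in at most two members of $B$. Let $C$ be the set of crowded pairs.

We first show that any such $v$ has $(\sigma,v)\in D^{++}$. Suppose that $(\sigma,v)$ is good, with sole blocker $s$. Then $s\in B$ by nesting, and $s\ne r$ because $\{r\}$ is a blocking set of $u$. Consider the first step at which $v$ is passed over with blocking set $\{s\}$. By then $r$ is closed, so nothing blocks $u$. Since $u<v$, it follows that $u$ has already been placed, and so $u$ is inactive in $s$.

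By Lemma 4.4, under $\sigma^s$ the constraint $u$ still has the blocking set $\{r\}$, and $v$ has the blocking set $B\setminus\{s\}$, which contains $r$. The argument can therefore be repeated for as long as $v$ remains good. Each repetition removes a member of $B$ in which $u$ is inactive, and there are at most two of these. Hence $(\sigma,v)\in D^{++}$.

A pair $(\sigma,v)$ witnesses at most five crowded pairs, since their sole blockers are distinct members of the largest blocking set of $v$ of size at most five. Setting $X=C\cup D$, we have

$$\mu(X)\le6\,\mu(D^{++}).\tag{7}$$

Next fix $\sigma$. If $(\sigma,u)\notin X^{++}$, then $(\sigma,u)$, $\varphi(\sigma,u)$ and $\varphi^2(\sigma,u)$ are good and not crowded. By Lemma 4.4, their sole blockers $r_0,r_1,r_2$ form a three-element blocking set $B_u$ of $u$ under $\sigma$. We claim that these sets are pairwise disjoint.

Suppose instead that $u<v$ and that $r_\ell\in B_u\cap B_v$. Take a step $j$ at which $v$ is passed over with blocking set $B_v$, so that $r_\ell$ is open at step $j$. Apply $\varphi$ to $(\sigma,u)$ a total of $\ell$ times. Each application changes the run only from a step at which $r_\ell$ no longer blocks $u$, and hence only after step $j$. So $v$ is still passed over at step $j$. Its blocking set there differs from $B_v$ only in the $\ell\le2$ reversed tableaux, in all of which $u$ is active. This set contains $r_\ell$, has at most five members, and has at most two in which $u$ is inactive. Thus $\varphi^\ell(\sigma,u)$ is crowded, a contradiction.

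Disjointness gives $3k(1-\mu(X^{++}))\le n\le2k$, so $\mu(X^{++})\ge1/3$. Lemma 4.5 gives $\mu(X)\ge3^{-10}$. By (7) and Lemma 4.5 again,

$$\mu(D)\ge3^{-6}\big(3^{-10}/6\big)^4>2\cdot10^{-26}.\qquad\square$$

*Proof of upper bound.* Write $\Pi(n)=\Pi_{\rm OT}(n,k)$. Deleting tableau $r$ merges exactly the pairs $\{\sigma,\sigma^r\}\subseteq F$. Summing over $r$ gives $n|F|-E\le n\Pi(n-1)$. Hence, if $d<n$ and $E\le d|F|$ for every set of $n$ tableaux, then

$$\Pi(n)\le\frac n{n-d}\,\Pi(n-1).\tag{8}$$

For $n\le2k$, (6) and Lemma 4.6 allow $d=\lceil(1-\delta)k\rceil$. Starting from $\Pi(2d)\le2^{2d}$, we find for $0\le m\le2(k-d)$ that

$$\frac{\Pi(2d+m)}{2^{2d+m}}\le\prod_{i=1}^m\Big(1-\frac i{2d+2i}\Big)\le e^{-m^2/(8k)}.\tag{9}$$

For large $k$ we may take $m=\lceil3\sqrt k\rceil$, which makes the right side less than $1/2$. The capacity is therefore at most $2d+m\le(2-\delta)k$.

For $n\ge2k$, use (9) with $m=2(k-d)$, and continue with (8), putting $k-1$ in place of $d$. Since $\binom{2k}{k-1}\ge4^k/(4k)$,

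$$\Pi(n)\le\Pi(2k)\,\frac{\binom n{k-1}}{\binom{2k}{k-1}}\le4k\,e^{-(k-d)^2/(2k)}\binom n{k-1}.$$

Together with Theorem 3.1, this proves (1). □

The tableau in Fig. 1 illustrates the loss that the proof detects. If candidate *b* wins, the run passes over constraints 1 and 2 with the same singleton blocking set. Two constraints are thus spent on one reversible choice. Lemma 4.6 shows that, however the tableaux are designed, a fixed fraction of the constraints are on average either duplicated in this way or left with no singleton blocking set.

| | 1 | 2 | 3 |
|---|---|---|---|
| candidate *a* | 0 | 0 | 1 |
| candidate *b* | 1 | 1 | 0 |

Figure 1: Two constraints blocked by one tableau when *b* wins.

## 5. Random tableaux

Call a distribution on the nonzero vectors of $\mathbb Z^k$ *symmetric* if it is invariant under permutations of the constraints. For each $k$, choose a symmetric distribution and draw $n=\lceil\alpha k\rceil$ tableaux from it independently. The distribution may depend on $k$ in any way.

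Let $P_{\rm OT}$ and $P_{\rm HG}$ be the expected fractions of patterns that the two models generate. Equivalently, they are the probabilities of generating uniformly random winners. The quantity $\ln(2^nP)$ is the annealed VC entropy (Vapnik, 1998).

**Theorem 5.1.**

1. *If $\alpha<\pi^2/6$, there are symmetric distributions for which $\liminf P_{\rm OT}>0$. If $\alpha>\pi^2/6$, then $P_{\rm OT}\to0$ for all symmetric distributions.*
2. *If $\alpha<2$, there are symmetric distributions for which $P_{\rm HG}\to1$. If $\alpha>2$, then $P_{\rm HG}\to0$ for all distributions.*

With a random winner, each tableau is a random tableau of a random type, and the types $(a,b)$ and $(b,a)$ are equally likely. Applying Lemma 4.2 conditionally on the types gives

$$P_{\rm OT}=\Pr\big(|V_j|>j\text{ for all }0\le j<k\big).\tag{10}$$

*Proof of lower bound for OT.* Choose $M$ so that $\theta=\alpha/\sum_{a\le M}a^{-2}<1$. Use type $(a,a)$ with probability proportional to $a^{-2}$, for $1\le a\le M$. In (3) we then have $f(q)=\theta\sum_{a\le M}q^a/a$, so $e^{-f(q)}>1-q$ on $(0,1]$. Fix $\eta\in(0,1)$. By McDiarmid's inequality and a union bound, with probability $1-o(1)$ the condition in (10) holds for all $j\le j_0=\lfloor(1-\eta)k\rfloor$.

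For $j_0\le j\le k-2$, let

$$Z_j=\frac1{k-1-j}\sum_{r:\,T_r>j}|L_r|.$$

A tableau with $T_r>j$ has $T_r>j+1$ with probability

$$1-\frac a{k-a-j}\le1-\frac1{k-1-j}.$$

Hence $Z_j$ is a nonnegative supermartingale. If $|V_j|\le j$, then $Z_j>1$. By the maximal inequality, this occurs for some $j$ in the range with probability at most $\mathbb E\,Z_{j_0}=f(\eta)/\eta+o(1)$. The condition for $j=k-1$ always holds, because every $T_r\le k-1$. Letting $\eta\to0$ gives $\liminf P_{\rm OT}\ge1-\theta$. □

*Proof of upper bound for OT.* Assume, for a contradiction, that $\alpha>\pi^2/6$ and that $P_{\rm OT}\ge p>0$ along a sequence of values of $k$.

We first show that very large types are rare. Let $w_s$ be the probability of a type with $a\le b$ and $2^s\le b<2^{s+1}$, and put $j=\lfloor k/2^{s+3}\rfloor$. Every such type has $\Pr(T_r>j)\ge1/2$. This is clear if $j=0$. Otherwise $b\le k/4$, and (2) is at least $1-ja/(k-b)\ge2/3$.

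Each tableau therefore excludes a given constraint from $V_j$ with probability at least $w_s2^{s-1}/k$. Since $n\ge k$, (10) and Markov's inequality give

$$p\le\frac{\mathbb E|V_j|}{j+1}\le2^{s+3}\exp(-w_s2^{s-1}).$$

Thus $w_s\le2^{1-s}\ln(2^{s+3}/p)$. This bound is summable in $s$ and independent of $k$, and by symmetry it also holds with $a$ and $b$ exchanged.

Along a subsequence, the distribution of $(a,b)$ therefore converges to a probability distribution. A single tableau with $a=0$ makes the pattern impossible, so the limit has $a\ge1$, and by symmetry $b\ge1$. Under the limit,

$$\mathbb E[b/a]=\tfrac12\,\mathbb E[b/a+a/b]\ge1.$$

Put $f(q)=\alpha\,\mathbb E[b\,q^a\,\mathbf 1_{a,b\le M}]$. For sufficiently large $M$,

$$\int_0^1f(q)\,\frac{dq}q=\alpha\,\mathbb E\Big[\frac ba\,\mathbf 1_{a,b\le M}\Big]>\frac{\pi^2}6=\int_0^1-\ln(1-q)\,\frac{dq}q.$$

So some $q\in(0,1)$ has $e^{-f(q)}<1-q$. Take $j=\lfloor(1-q)k\rfloor$. Ignoring the tableaux with $\max(a,b)>M$ only enlarges $V_j$. By (3) and McDiarmid's inequality, the enlarged set has fewer than $j$ elements with probability $1-o(1)$. By (10), this contradicts $P_{\rm OT}\ge p$. □

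*Proof for HG.* The case $\alpha>2$ follows from Theorem 3.1. For $\alpha<2$, draw uniformly from the nonzero integer vectors in $[-N,N]^k$ whose entries sum to zero. If $N$ grows fast enough with $k$, then with probability $1-o(1)$ every set of at most $k-1$ sampled vectors is linearly independent. By Cover's (1965) theorem, linear forms then realize exactly $2\sum_{i=0}^{k-2}\binom{n-1}i=(1-o(1))2^n$ patterns. Adding a large constant to all the weights makes them positive and changes no winner. □

## 6. Discussion

The equality of VC dimensions hides a difference between the two models. HG generates as many patterns as any class of VC dimension $k-1$ can, while OT falls exponentially short once $n\ge2k$.

The order of the exponent in (1) is correct for $2k\le n\le\binom k2$. To see this, divide the constraints into groups of size $s=\lfloor2n/k\rfloor+1$, with at most one smaller group, and include a tableau for each pair within a group. These at most $n$ tableaux distinguish all orderings within the groups, and so yield at least $(s/e^2)^k$ patterns. Since $\Pi_{\rm HG}(n,k)\le(en/k)^k$, throughout this range

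$$\ln\Pi_{\rm HG}(n,k)-\ln\Pi_{\rm OT}(n,k)=\Theta(k).$$

Our results leave intact the conclusion that both models can be learned from a number of binary tableaux linear in $k$. They concern how much it means that a grammar fits the data at all. For large $k$, there are sample sizes at which HG can fit almost every assignment of winners on suitable tableaux, while OT fits a vanishing fraction on every set of tableaux. For symmetric random tableaux, the models separate in this way at every ratio between $\pi^2/6\approx1.645$ and $2$.

We have not determined the exact capacity of OT for arbitrary tableaux. The constant $\delta$ establishes the separation, but it is far too small to serve as an estimate of its size. The inequality $\alpha_0>\pi^2/6$ does show that the best tableaux for OT cannot be obtained by typical sampling from a symmetric distribution. Whether $\operatorname{cap}_{\rm OT}(k)/k$ converges, and to what value, remains open.

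## Appendix: Spare constraints and an integral

*Proof of Lemma 4.3.* We use a standard expander argument. Let $m=\lfloor\varepsilon n/2\rfloor$, and let each tableau choose three of $m$ labels independently and uniformly. If no label is chosen exactly once by a given set of $s$ tableaux, then their choices lie among some $t=\lfloor3s/2\rfloor$ labels. For $3s/2\le m$, this has probability at most

$$\binom mt(t/m)^{3s}\le\big(3es/(2m)\big)^{3s/2}.$$

Multiplying by $\binom ns\le(en/s)^s$ and summing over $1\le s\le\gamma n$ gives at most $\sum_{s\ge1}(K\sqrt\gamma)^s$, where $K$ depends only on $\varepsilon$. This is less than $1$ for small $\gamma$. So the labels can be fixed so that every nonempty set of at most $\gamma n$ tableaux has a label carried by exactly one of its members.

For each label add two constraints, active exactly in the tableaux carrying it. One always prefers the first candidate, and the other the second. Given at most $\gamma n$ open tableaux, take a label carried by exactly one of them, and place the constraint of that label that prefers its winner. Repeating this closes them all correctly. □

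*Proof of (4).* The term $-\ln(1-q)$ contributes $\pi^2/6$. For the other term put $z=(1+\sqrt{9-8q})/4$, so that $q=(1-z)(1+2z)$. Then

$$\begin{aligned}\int_0^1\ln z\,\frac{dq}q&=\int_{1/2}^1\Big(\frac1{1-z}-\frac2{1+2z}\Big)\ln z\,dz\\&=-\operatorname{Li}_2(\tfrac12)-\ln^22+\operatorname{Li}_2(-1)-\operatorname{Li}_2(-2).\end{aligned}$$

This equals $\operatorname{Li}_2(-\frac12)=-0.44841\ldots$, by the identities $\operatorname{Li}_2(\frac12)=\frac{\pi^2}{12}-\frac12\ln^22$, $\operatorname{Li}_2(-1)=-\frac{\pi^2}{12}$, and $\operatorname{Li}_2(-2)+\operatorname{Li}_2(-\frac12)=-\frac{\pi^2}6-\frac12\ln^22$. □
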